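\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Capacity of a Clockless Adversary:\\ A Sharp Threshold in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary adversary that sees the transmitted bits one at a time and is not told the time. It is a time-invariant probabilistic machine with at most $\alpha n$ states, which may be tailored to the code of length $n$. Mazumdar's memoryless adversary is such a machine with $n$ states, all of them spent on counting.

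For an error fraction $\frac14<p<\frac12$ and average probability of error, we find how many states are needed. If runs with more than $pn$ flips are disregarded, the capacity is $1-h(p)$ for $\alpha<1-2p$ and zero for $\alpha>1-2p$. For $0<\alpha<1-2p$ the best error probability at positive rates below capacity is $2^{-\Theta(n/\log n)}$. If the adversary must instead keep its budget with high probability, $1-2p$ is still the point where the capacity falls below $1-h(p)$. For $\alpha>2-4p$, even a memoryless adversary of this kind prevents any single code family of positive rate from having vanishing error. The lower bound on the number of states rests on the fact that a small machine is unlikely to imitate a word without producing parts of it too early.
\end{abstract}

\section{Introduction}
A channel that flips a fraction $p<\frac12$ of the bits at random has capacity $1-h(p)$, where $h$ is the binary entropy function. If an adversary places the flips, the Plotkin bound makes the capacity zero for $p>\frac14$. Quite weak adversaries share this barrier. It holds for the causal adversary \cite{djls}, whose capacity was found in \cite{cjl}. Guruswami and Smith \cite{gs} proved it for an adversary that reads the codeword once with $O(\log n)$ bits of memory. For $p<\frac14$, on the other hand, Shaltiel and Silbak \cite{ss} achieve $1-h(p)$ even against $n^{\Omega(1)}$ bits.

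Mazumdar \cite{maz} asked how far the adversary can be weakened before the barrier disappears. His \emph{memoryless} adversary acts on the $i$th bit by a random function of that bit alone. When it keeps its budget with high probability, he bounded the capacity by $h(1-3p+4p^2)-h(p)$ for $\frac14<p<\frac12$, and asked whether this is tight.

He also pointed out that one kind of memory remains: the adversary knows $i$. The attacks above all depend on this. They pick a decoy codeword and push the $i$th transmitted bit towards the $i$th bit of the decoy, which takes $n$ states. At the other extreme, the theory of compound finite-state channels \cite{lt} treats time-invariant channels with a fixed number of states. We know of no earlier result that locates the transition between the two. Here we charge the adversary for its clock and find the transition exactly.

\subsection{A clockless adversary}
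Bits are written as $\pm1$, so that $\ip{x}{y}=n-2d(x,y)$ for the Hamming distance $d$. Logarithms are binary. A code is a set $\cC\subseteq\{\pm1\}^n$ with a decoder $\phi$. The transmitted word $x$ is uniform on $\cC$, and $y$ is the received word.

\begin{definition}
An \emph{$S$-state machine} has at most $S$ states, an initial state $s_0$, and one transition kernel $W$. At time $i$ it draws $(y_i,s_i)$ from $W(\cdot\mid x_i,s_{i-1})$. An \emph{$S$-state adversary} draws such a machine, independently of $x$, from a distribution that may depend on $n$, $\cC$ and $\phi$.
\end{definition}

A memoryless adversary is an $n$-state adversary whose machines step through their states in order. We impose the budget in two ways.

\begin{definition}
The \emph{capped error} of a code against an adversary is
\[
\Pr\big(\phi(y)\ne x,\ d(x,y)\le pn\big).
\]
As in \cite{maz}, a sequence of adversaries is \emph{strongly-$p$-limited} if $\Pr(d(x,y)>(p+\epsilon)n)\to0$ for every $\epsilon>0$.
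\end{definition}

Thus a capped adversary may overspend, but gains nothing when it does.\footnote{This takes the place of the limit in expectation used in \cite{maz}. That limit is too lenient here: a one-state adversary can output pure noise with probability $2p$ and otherwise do nothing.} Consider families of codes with $|\cC_n|\ge2^{Rn}$ for large $n$. Let $C_c(p,\alpha)$ be the supremum of the $R$ for which some family has capped error tending to zero against every sequence of $\alpha n$-state adversaries. Let $C_s(p,\alpha)$ be the supremum of the $R$ for which some family has $\Pr(\phi(y)\ne x)\to0$ against every strongly-$p$-limited such sequence. Throughout, $\alpha>0$ is a constant. A binary symmetric channel (BSC) has one state, so both capacities are at most $1-h(p)$.

\subsection{Limitations of the model and contributions}
Only states are counted. The adversary has unlimited offline computation, and its transition table may be large enough to hold many codewords. For $\frac14<p<\frac12$ we prove the following.
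\[
\begin{array}{c|cc}
 & C_c(p,\alpha) & C_s(p,\alpha)\\ \hline
\alpha<1-2p & 1-h(p) & 1-h(p)\\
1-2p<\alpha\le2-4p & 0 & <1-h(p)\\
\alpha>2-4p & 0 & 0
\end{array}
\]
So both phenomena studied in \cite{maz}, the Plotkin barrier and the gap to the BSC, survive when the adversary is reduced to just over $(1-2p)n$ states. Neither survives below that number.

The bottom right entry is obtained with a memoryless adversary. For a fixed family of codes, which is the setting of the proof in \cite{maz}, it lowers the bound of that paper to zero. The displayed definition of capacity in \cite{maz} is more permissive, since it lets the family depend on the target error probability. All the other entries hold under either convention, because our lower bounds on their error probabilities do not depend on the code. For this entry the lower bound depends on the family, and we do not claim it under the more permissive convention.

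Sec.~\ref{sec:attack} gives the attack at the threshold. Sec.~\ref{sec:ant} introduces the notion of anticipation, on which the matching lower bound rests. Sec.~\ref{sec:code} builds the code, finds the order of the best error probability, and treats erasures. Sec.~\ref{sec:strong} concerns the strongly-limited adversary, and Sec.~\ref{sec:open} says what remains open.

\section{Capped adversary}\label{sec:attack}
\begin{theorem}\label{thm:zero}
If $\frac14<p<\frac12$ and $\alpha>1-2p$, then $C_c(p,\alpha)=0$.
\end{theorem}

We need two standard tools. The first is the symmetrization argument for arbitrarily varying channels \cite{ahl,cn}.

\begin{lemma}\label{lem:sym}
Let an adversary draw a decoy $c$ uniformly from $\cD\subseteq\cC$. Suppose that for all $a,b\in\cD$ there is a distribution $P_{ab}$ such that the output laws for $(c,x)=(a,b)$ and for $(c,x)=(b,a)$ are both at least $\zeta P_{ab}$ pointwise. Then the error is at least $\zeta(|\cD|-1)/(2|\cC|)$, and the capped error is at least
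\[
\frac{\zeta|\cD|}{2|\cC|}\Pr\big(a\ne b,\ d(y,a)\le pn,\ d(y,b)\le pn\big),
\]
where $a,b$ are independent and uniform on $\cD$ and $y\sim P_{ab}$.
\end{lemma}
\begin{IEEEproof}
Condition on $x\in\cD$ and average the two assignments of $(c,x)$. If $a\ne b$, any decision on $y$ is wrong for at least one of them.
\end{IEEEproof}

The second combines the Plotkin bound with Ramsey's theorem, as is common for zero-rate codes \cite{abp}.

\begin{lemma}\label{lem:plotkin}
For each $\gamma>0$ there is $\kappa_\gamma>0$ with this property. For any code and any coordinate sets $I_1,I_2$, two independent uniform codewords $a,b$ satisfy $d(a_{I_j},b_{I_j})\le(1+\gamma)|I_j|/2$ for both $j$ with probability at least $\kappa_\gamma$.
\end{lemma}
\begin{IEEEproof}
A pair fails on $I$ when $\ip{a_I}{b_I}<-\gamma|I|$. No $k=\lceil1+1/\gamma\rceil$ words fail pairwise on $I$, since their sum on $I$ would have negative squared norm. By Ramsey's theorem, any $4^k$ words include a pair that fails on neither set. Sampling $4^k$ independent codewords gives $\kappa_\gamma=1/\binom{4^k}{2}$.
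\end{IEEEproof}

\subsection{The adversary strategy}
The usual attack \cite{gs,djls,maz} moves halfway towards the decoy in every position. Ours moves all the way on one interval and leaves another interval alone. Leaving an interval alone takes few states, because its length has to be right only with constant probability.

Fix $\beta$ with $1-2p<\beta<\min(\alpha,\frac12)$ and an integer $J\ge2$ with $\beta(1+1/J)<\alpha$. Put $Q=\lfloor\beta n/J\rfloor$, $L=JQ$, $I_1=\{1,\dots,L\}$ and $I_2=\{L+1,\dots,2L\}$. There are four components.
\begin{itemize}
\item \emph{Write}$(w)$ is a path of $L$ states that outputs $w\in\{\pm1\}^L$.
\item \emph{Wait} is a cycle of $Q$ states that copies the input. After each lap it is left with probability $1/J$.
\item \emph{Babble} is a path of $g=\lceil\sqrt n\,\rceil$ states that outputs uniform bits. At each step it advances with probability $g/T$, where $T=n-2L+n^{0.9}$.
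\item \emph{Idle} is an absorbing state that copies the input.
\end{itemize}
The adversary draws $c$ uniformly from a subcode $\cD$, and runs one of the following with probability $\frac12$ each:
\begin{align*}
M_1(c)&:\ \text{Write}(c_{I_1}),\ \text{Wait},\ \text{Babble},\ \text{Idle};\\
M_2(c)&:\ \text{Wait},\ \text{Write}(c_{I_2}),\ \text{Babble},\ \text{Idle}.
\end{align*}
Each machine has $(J+1)Q+o(n)\le\alpha n$ states.

\subsection{Proof of Thm.~\ref{thm:zero}}
The duration of Babble has mean $T$ and variance $O(n^{3/2})$. With probability $1-o(1)$ it therefore lies between $n-2L$ and $n-2L+2n^{0.9}$. Wait lasts exactly $L$ steps with probability $J^{-1}(1-1/J)^{J-1}\ge1/(eJ)$. These events are independent of each other, of the input and of the babbled bits.

When both occur, $M_1(a)$ on input $b$ and $M_2(b)$ on input $a$ have the same output law $P_{ab}$. It consists of $a_{I_1}$, then $b_{I_2}$, then $n-2L$ uniform bits. Hence Lemma~\ref{lem:sym} applies with $\zeta=1/(6J)$ for large $n$.

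Take $\cD=\cC$, and choose $\gamma>0$ with $(1-\gamma)\beta>1-2p$. For a pair as in Lemma~\ref{lem:plotkin}, with probability $1-o(1)$ both $d(y,a)$ and $d(y,b)$ are at most
\[
\frac{(1+\gamma)L}{2}+\frac{n-2L}{2}+o(n)<pn .
\]
So the capped error is at least $\kappa_\gamma/(12J)-o(1)$ whenever $|\cC|\to\infty$. \hfill$\blacksquare$

\section{Anticipation}\label{sec:ant}
To match Thm.~\ref{thm:zero} we must show that a machine with $S$ states cannot usefully imitate a word for much more than $S$ steps. Linear lower bounds are known for automata that single out a random word exactly \cite{sw,kh}. Our machines are probabilistic and need only correlate with the word. Moreover, they can reproduce it exactly with probability $2^{-O(n/\log n)}$, as Sec.~\ref{sec:rel} shows.

The idea is that a state which helps at two different times behaves at the earlier time as it would at the later one. The output then reveals a piece of the word before that piece is due.

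Fix a window length $m\le n$. For an \emph{index} $t\in\{0,\dots,n-m\}$ write $y[t]=(y_{t+1},\dots,y_{t+m})$. Split the indices, in order, into $B=\lfloor n/m\rfloor$ \emph{blocks} of size $m$, the last possibly shorter. Let $E_0,\dots,E_{n-m}$ be arbitrary sets of words of length $m$. Call $u$ \emph{met} if $y[u]\in E_u$, and \emph{anticipated} if $y[t]\in E_u$ for some $t<u$. Write $\cF_t$ for the history of inputs, outputs and states up to time $t$.

\begin{lemma}\label{lem:ant}
For each $\eta\in(0,1)$ there is $\lambda>0$ with this property. Feed independent uniform bits to an $S$-state machine with any finite output alphabet. The probability that more than $S+4\eta n$ indices are met, while at most $\lambda B$ blocks contain an anticipated index, is at most $(m+1)e^{-\eta^2B/2}$.
\end{lemma}
\begin{IEEEproof}
Choose $\lambda\le\min(\eta,\frac12)$ with $h(\lambda)\ln2\le\eta^2/2$. There are at most $e^{\eta^2B/2}$ unions $F$ of at most $\lambda B$ blocks. Fix one, and note that $|F|\le\eta n$. It suffices to bound by $(m+1)e^{-\eta^2B}$ the probability that more than $S+4\eta n$ indices are met and none outside $F$ is anticipated.

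Let $q(s,u)$ be the probability that the next $m$ outputs from state $s$ lie in $E_u$. Because the kernel does not depend on time,
\[
\Pr(y[t]\in E_u\mid\cF_t)=q(s_t,u)\quad\text{for all }t,u.
\]
Let $u^*(s)$ be the largest $u\notin F$ with $q(s,u)\ge\eta$, or $-1$ if there is none. Every index $t\notin F$ falls into at least one of three cases.

\emph{Case 1: $t=u^*(s_t)$.} Each state accounts for at most one such index, so there are at most $S$.

\emph{Case 2: $q(s_t,t)<\eta$.} The indicator that $t$ is in this case and is met is $\cF_{t+m}$-measurable. Its mean given $\cF_t$ is at most $\eta$. A residue class modulo $m$ has at most $B$ indices. By the Azuma--Hoeffding inequality, it contains more than $2\eta B$ met indices of this case with probability at most $e^{-2\eta^2B}$. So, except with probability $me^{-2\eta^2B}$, at most $2\eta n$ indices of this case are met.

\emph{Case 3: $t<u^*(s_t)$.} Let $\tau_1$ be the first index with this property, and $\tau_{j+1}$ the first one that is at least $\tau_j+m$. These are stopping times. Given $\cF_{\tau_j}$, the window $y[\tau_j]$ lies in $E_{u^*(s_{\tau_j})}$ with probability at least $\eta$. If it does, an index outside $F$ is anticipated, and whether it does is known at time $\tau_j+m$. If more than $\eta n$ indices are in this case, then at least $\eta B$ of the $\tau_j$ exist. The probability that this happens with no anticipation outside $F$ is at most $(1-\eta)^{\eta B}\le e^{-\eta^2B}$.

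Outside the two exceptional events, either an index outside $F$ is anticipated, or at most $|F|+S+3\eta n$ indices are met.
\end{IEEEproof}

\section{A code against adversaries with few states}\label{sec:code}
The main result of the paper is the following.

\begin{theorem}\label{thm:code}
Let $0<p<\frac12$, $\alpha<1-2p$ and $R<1-h(p)$. There are codes of size at least $2^{Rn}$ whose capped error against every $\alpha n$-state adversary is $2^{-\Omega(n/\log n)}$. In particular,
\[
C_c(p,\alpha)=C_s(p,\alpha)=1-h(p).
\]
\end{theorem}

Part of the message selects a key, which scrambles the rest as in Lipton's scheme \cite{lip}. The receiver identifies the key from pilot bits in the codeword. Hiding control information in the codeword goes back to \cite{gs}, and \cite{ss} removes false candidates for $p<\frac14$. The new step is to reject any pilot that the received word anticipates. A causal adversary can hardly anticipate the true pilot, and a small one can hardly avoid anticipating a forged one.

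\subsection{The code}
Put $\eta=(1-2p-\alpha)/7$ and take $\lambda$ from Lemma~\ref{lem:ant}. Choose an integer $r\ge2$ such that $p'=pr/(r-1)<\frac12$ and $(1-1/r)(1-h(p'))>R$. Set
\[
n'=n-\lfloor n/r\rfloor,\qquad \ell=\lceil16\eta^{-2}\ln n\rceil,\qquad m=r\ell .
\]
Then $pn\le p'n'$ and $B=\Theta(n/\log n)$.

Concatenation \cite{for} gives an injective encoder $G:\cM\to\{\pm1\}^{n'}$ with $|\cM|\ge2^{Rn}$, polynomial-time encoding and decoding, and maximal error $e^{-\Omega(n)}$ uniformly over all BSCs with crossover at most $p'$.\footnote{Use a linear inner code and count ties as failures. The failure event is then increasing in the error pattern, so the bound at $p'$ covers all smaller crossovers.} A BSC with crossover $w/n'$ makes exactly $w$ errors with probability at least $1/(n'+1)$. So a uniformly random error pattern of any given weight $w\le pn$ is also corrected, except with probability $e^{-\Omega(n)}$.

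A random \emph{key} $z=(v,\pi,\xi)$ is drawn as follows.
\begin{itemize}
\item The \emph{pilot} $v\in\{0,\pm1\}^n$ has one nonzero entry in each of the first $\lfloor n/r\rfloor$ consecutive groups of $r$ positions, and no others. Locations and signs are independent and uniform. Call its support $P$.
\item $\pi$ is a uniform bijection from $\{1,\dots,n'\}$ to the positions outside $P$.
\item $\xi$ is uniform on $\{\pm1\}^{n'}$.
\end{itemize}
For $\sigma\in\cM$, the word $x(z,\sigma)$ equals $v$ on $P$ and has $\xi_jG(\sigma)_j$ in position $\pi(j)$. To decode with key $z$ is to apply the decoder of $G$ to $(\xi_jy_{\pi(j)})_j$.

Given a pilot $v$, use the sets $E_u=\{w:\ip{w}{v[u]}>\eta\ell\}$. Each window $v[u]$ has at most $\ell+1$ nonzero entries. We say that $y$ \emph{accepts} $v$ if
\begin{enumerate}
\item[(T1)] $\ip{y}{v}\ge(1-2p-\eta)n/r$, and
\item[(T2)] at most $\lambda B$ blocks contain an anticipated index.
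\end{enumerate}

The code is specified by public keys $z_1,\dots,z_K$ and consists of all the words $x(z_k,\sigma)$. If $y$ accepts exactly one of the $K$ pilots, the receiver decodes with that key. Otherwise it outputs an arbitrary codeword.

\subsection{Proof of Thm.~\ref{thm:code}}
\begin{lemma}\label{lem:key}
There is $\delta=2^{-\Omega(n/\log n)}$ such that the following hold for every $\alpha n$-state machine and every $\sigma$, when $x(z,\sigma)$ is sent with a random key $z$.
\begin{enumerate}
\item The probability that $d(x,y)\le pn$ and that either the pilot of $z$ is rejected or decoding with $z$ fails is at most $\delta$.
\item Any fixed pilot is accepted with probability at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $(P,\pi)$, the word $x$ is uniform on $\{\pm1\}^n$. Hence $(x,y)$ is independent of $(P,\pi)$.

1) Condition on a pair $(x,y)$ with $d(x,y)\le pn$. Given also $P$, the decoder of $G$ sees a uniformly random error pattern of some weight at most $pn$. It fails with probability $e^{-\Omega(n)}$. Next, $\ip{y}{v}=\sum_{i\in P}x_iy_i$ is a sum of independent signs with mean at least $(1-2p)n/r-1$. By Hoeffding's inequality, (T1) fails with probability $e^{-\Omega(n)}$.

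For (T2), condition on $P$ only. If $t<u$, then
\[
\ip{y[t]}{v[u]}=\sum_{1\le j\le m,\ u+j\in P}y_{t+j}\,x_{u+j}.
\]
Here $y_{t+j}$ is determined before the fresh uniform bit $x_{u+j}$ arrives. Given $\cF_u$, the sum is thus a martingale with at most $\ell+1$ steps of size at most one. It exceeds $\eta\ell$ with probability at most $e^{-\eta^2\ell/4}\le n^{-4}$.

So, given $\cF_{bm}$, the block starting at $bm$ contains an anticipated index with probability at most $mn\cdot n^{-4}\le n^{-2}$. This event is determined by time $(b+2)m$. If (T2) fails, it occurs for more than $\lambda B/2$ values of $b$ of one parity. That has probability at most $2^Bn^{-\lambda B}=e^{-\Omega(n)}$.

2) Now let $v$ be fixed, and let $N$ be the number of met indices. All but at most $2m$ positions lie in exactly $m$ windows. So (T1) implies
\begin{equation}\label{eq:windows}
\frac1\ell\sum_{t=0}^{n-m}\ip{y[t]}{v[t]}\ge r\ip{y}{v}-2rm\ge(1-2p-\eta)n-o(n).
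\end{equation}
The left side is at most $(1+1/\ell)N+\eta n$. Therefore
\[
N\ge(\alpha+5\eta)n-o(n)>\alpha n+4\eta n .
\]
By Lemma~\ref{lem:ant}, this and (T2) hold together with probability at most $(m+1)e^{-\eta^2B/2}$.
\end{IEEEproof}

It remains to find keys that work for all machines at once. We follow Ahlswede's elimination technique \cite{ahl}, treating earlier and later keys separately as in \cite{cn}.

Draw $K$ independent keys, where $n^5\le K\le\delta^{-1/2}/2$. We may take $\delta=2^{-\Theta(n/\log n)}$. Fix a machine and $\sigma$, and send $x(z_k,\sigma)$. Let $f_k$ be the probability, over the machine's coins, that the event in part 1 of Lemma~\ref{lem:key} occurs or that the pilot of some $z_j$ with $j<k$ is accepted. Let $f'_k$ be the probability that the pilot of some $z_j$ with $j>k$ is accepted. The capped error for this codeword is at most $f_k+f'_k$.

The variable $f_k\in[0,1]$ is a function of $z_1,\dots,z_k$, and Lemma~\ref{lem:key} gives $\E[f_k\mid z_1,\dots,z_{k-1}]\le K\delta$. Since $e^f\le1+2f$ on $[0,1]$,
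\[
\E\exp\Big(\sum_kf_k\Big)\le(1+2K\delta)^K\le e .
\]
Hence $\sum_kf_k>n^4$ with probability at most $e^{1-n^4}$. Revealing the keys in reverse order gives the same bound for $\sum_kf'_k$.

Any kernel on at most $n$ states can be rounded to one whose entries are multiples of $2^{-n}$. This changes the output law, for every input, by at most $2n^22^{-n}$ in total variation. There are $2^{O(n^3)}$ rounded machines and at most $2^n$ values of $\sigma$. By a union bound, with probability $1-o(1)$ over the keys, every machine has capped error at most
\[
2n^4/K+2n^22^{-n}\le3n^4/K .
\]
The same bound then holds for random choices of machine.

Two independent pilots have opposite signs at some common position, except with probability $(1-\frac1{2r})^{\lfloor n/r\rfloor}$. So with probability $1-o(1)$ all $K|\cM|$ codewords are distinct. Taking $K=\lfloor\delta^{-1/2}/2\rfloor$ proves the first assertion.

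For $C_s$, use the code for a slightly larger value of $p$. A strongly-$p$-limited adversary exceeds that value with probability $o(1)$. \hfill$\blacksquare$

\smallskip
With $K=n^5$ the keys form a table of polynomial size. Given the table, encoding and decoding take polynomial time, and the capped error is at most $3/n$. The table is sampled at random rather than constructed explicitly.

\subsection{The probability of error}\label{sec:rel}
Beyond the Plotkin point the bound of Thm.~\ref{thm:code} has the right order. The adversary cannot lower the capacity, but it makes the error exponent zero.

\begin{theorem}\label{thm:rel}
Let $\frac14<p<\frac12$, $0<\alpha<1-2p$ and $0<R<1-h(p)$. Among codes of size at least $2^{Rn}$, the least worst-case capped error against $\alpha n$-state adversaries is $2^{-\Theta(n/\log n)}$.
\end{theorem}
\begin{IEEEproof}
Only the lower bound is needed. Fix an integer $g>1/\alpha$. Draw $c$ uniformly from the code and cut it into $N=\lceil n/k\rceil$ phrases of length $k=\lfloor\frac12\log n\rfloor$, padding the last. There are at most $\sqrt n$ distinct phrases. Split the occurrences of each into groups of size $g$, with at most one smaller group.

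Give each group a path of $k$ states that stores its phrase. This uses at most $k(N/g+\sqrt n)\le\alpha n$ states. The machine starts on the path of the first phrase. At the end of a path it picks a uniform occurrence in the group, and moves to the path of the phrase following that occurrence (to any path, if none follows). In each state it outputs the stored bit or the input bit, with probability $\frac12$ each.

With probability at least $g^{-N}$ all the picks are correct. The output is then uniform on the subcube spanned by $x$ and $c$. Apply Lemma~\ref{lem:sym} with $\zeta=g^{-N}$, and Lemma~\ref{lem:plotkin} to the set of all coordinates with $(1+\gamma)/4<p$. The capped error is at least $g^{-N}(\kappa_\gamma/2-o(1))$.
\end{IEEEproof}

\subsection{Erasure channel}
Now require $y_i\in\{x_i,0\}$, where $0$ is an erasure, and disregard runs with more than $pn$ erasures. Lemma~\ref{lem:sym} holds unchanged if $d$ counts erasures.

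\begin{theorem}
For $\frac12<p<1$, the capped erasure capacity against $\alpha n$-state adversaries is $1-p$ if $\alpha<2(1-p)$, and zero if $\alpha>2(1-p)$.
\end{theorem}
\begin{IEEEproof}
Let $\alpha>2(1-p)$. Choose $\beta<\min(\alpha,1)$ and $\gamma>0$ with $(1-\gamma)\beta>2(1-p)$, and put $L=\lfloor\beta n\rfloor$. Among the first $L$ positions, erase those where $x$ differs from a uniform decoy. Erase all later positions. This takes $L+1$ states, and the output is symmetric in $x$ and the decoy. With probability at least $\kappa_\gamma$ there are at most $n-(1-\gamma)L/2<pn$ erasures. Lemma~\ref{lem:sym} gives capped error at least $\kappa_\gamma/2-o(1)$.

Let $\alpha<2(1-p)$ and $R<1-p$. Put $\eta=(2-2p-\alpha)/9$ and choose $r$ with $(1-1/r)(1-p')>R$. Take for $G$ a concatenated code for the erasure channel, and replace $1-2p$ by $1-p$ in (T1). Part 1 of Lemma~\ref{lem:key} is proved as before.

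In part 2, $\ip{y[t]}{v[t]}$ is at most the number of pilot positions in the window where the uniform word $x$ agrees with $v$. By Hoeffding's inequality these numbers are all at most $(\frac12+\eta)\ell$, except with probability $n^{-31+o(1)}$. The left side of \eqref{eq:windows} is then at most $N/2+\eta n$, and (T1) makes it at least $(1-p-\eta)n-o(n)$. Again $N\ge(\alpha+5\eta)n-o(n)$. So the lemma holds with $\delta=n^{-30}$, and the selection of $K=n^5$ keys goes through. Independent erasures show that $1-p$ cannot be exceeded.
\end{IEEEproof}

\section{Strongly-limited adversary}\label{sec:strong}
The attack of Sec.~\ref{sec:attack} may overspend with constant probability. The next theorem deals with adversaries that may not.

\begin{theorem}\label{thm:strong}
Let $\frac14<p<\frac12$.
\begin{enumerate}
\item If $\alpha>1-2p$, then
\[
C_s(p,\alpha)\le1-h(p)-(1-2p)^2\big(\min(\alpha,\tfrac12)-1+2p\big)^2.
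\]
\item If $\alpha>2-4p$, then $C_s(p,\alpha)=0$. More precisely, for each code family with $|\cC_n|\to\infty$ there is a strongly-$p$-limited sequence of memoryless $\alpha n$-state adversaries against which the error does not tend to zero.
\end{enumerate}
\end{theorem}

\subsection{Proof of part 1}
We use the dichotomy of \cite{maz}: either the attack stays within budget, or the code is too skewed to be good for the BSC.

Keep the notation of Sec.~\ref{sec:attack} and put $\theta=\beta-1+2p>0$. Write begins after $jQ$ steps for some $j\ge0$, with $j=0$ for $M_1$ and $j\ge1$ for $M_2$. For $0\le j\le n/Q$, let $T_jc\in\{0,\pm1\}^n$ carry the written symbols in the positions where they are written, and zeros elsewhere. Each $T_j$ is a linear map that shifts at most $L$ coordinates and discards the rest. Call $c\in\cC$ \emph{safe} if
\[
\Pr_{x\in\cC}\Big(\min_j\ip{x}{T_jc}<-\theta n\Big)\le\frac1n .
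\]

\emph{Case 1: at least half of the codewords are safe.} Run the attack with $\cD$ the set of safe words. Write flips at most $(L-\ip{x}{T_jc})/2$ bits, while Wait and Idle flip none. So with probability $1-o(1)$ the number of flips is at most
\[
\frac{L+\theta n}{2}+\frac{n-2L}{2}+o(n)=pn+o(n).
\]
By Lemma~\ref{lem:sym} the error is at least $1/(24J)-o(1)$.

\emph{Case 2: more than half are unsafe.} The adversary runs BSC$(p)$. Among $n^2$ independent uniform codewords $x$, a given unsafe $c$ has no witness of $\min_j\ip{x}{T_jc}<-\theta n$ with probability at most $e^{-n}$. Hence some sample contains a witness for every unsafe word. The vectors $-T_j^{\top}x$ from that sample form a set $\cW\subseteq\{0,\pm1\}^n$ of size $O(n^2)$. Each has at most $n/2$ nonzero entries, and every unsafe $c$ satisfies $\ip{c}{w}>\theta n$ for some $w\in\cW$.

Let $H$ be the set of $y$ with $\ip{y}{w}\ge(1-2p)\theta n-n^{2/3}$ for some $w\in\cW$. Hoeffding's inequality gives
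\[
|H|\le2^{n(1-(1-2p)^2\theta^2)+o(n)}.
\]
If an unsafe $c$ is sent, then with probability $1-o(1)$ the output lies in $H$ and has likelihood at most $2^{-nh(p)+o(n)}$. So the probability that an unsafe word is sent and correctly decoded is at most $o(1)+|H|2^{-nh(p)+o(n)}/|\cC|$. If $R>1-h(p)-(1-2p)^2\theta^2$, the error is at least $\frac12-o(1)$.

Choosing the appropriate case for each $n$ gives a strongly-$p$-limited sequence. Finally, let $\beta$ increase to $\min(\alpha,\frac12)$. \hfill$\blacksquare$

\subsection{Proof of part 2}
Here we bias the push so that its cost hardly depends on the transmitted word. This needs decoys that cluster around their mean in every direction. The proof of the next lemma adapts the spectral proof of the regularity lemma \cite{tao}.

\begin{lemma}\label{lem:reg}
For any code family and $\gamma\in(0,1)$ there are $\rho>0$ and, for infinitely many $n$, subcodes $\cD_n$ with $|\cD_n|\ge\rho|\cC_n|$ whose means $\mu\in[-1,1]^n$ satisfy
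\[
\sup_{\|w\|_2\le\sqrt n}\ \Pr_{c\in\cD_n}\big(|\ip{w}{c-\mu}|>5\gamma n\big)\to0 .
\]
\end{lemma}
\begin{IEEEproof}
The matrix $\frac1n\E[xx^{\top}]$, for $x$ uniform on $\cC_n$, has trace one. So its eigenvalues $\nu_{n,1}\ge\nu_{n,2}\ge\cdots\ge0$ satisfy $\nu_{n,j}\le1/j$. Pass to a subsequence on which $\nu_{n,j}\to\nu_j$ for each $j$. Since $\sum_j\nu_j\le1$, we can fix $k$ with $\sum_{j>k}\nu_j<\gamma^2/4$. Let $k_n\to\infty$ so slowly that $\sum_{k<j\le k_n}\nu_{n,j}\le\gamma^2/2$. Let $\Pi_1,\Pi_2,\Pi_3$ project onto the eigenvectors with $j\le k$, with $k<j\le k_n$, and with $j>k_n$.

By Markov's inequality, half of the codewords or more have $\|\Pi_2x\|_2\le\gamma\sqrt n$. The $k$-dimensional ball of radius $\sqrt n$ is covered by $(3/\gamma)^k$ balls of radius $\gamma\sqrt n$. Let $\cD_n$ consist of those of these codewords for which $\Pi_1x$ lies in the most popular ball. Then we may take $\rho=\frac12(\gamma/3)^k$.

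By convexity, $\|\Pi_i(c-\mu)\|_2\le2\gamma\sqrt n$ for $i=1,2$ and all $c\in\cD_n$. These two parts contribute at most $4\gamma n$ to $|\ip{w}{c-\mu}|$. The third part has mean zero and variance at most
\[
\rho^{-1}\,\E_{x\in\cC_n}\ip{\Pi_3w}{x}^2\le\frac{n^2}{\rho k_n}.
\]
Chebyshev's inequality completes the proof.
\end{IEEEproof}

Choose $\beta<\min(\alpha,1)$ and $\gamma\in(0,1)$ with $\beta>2-4p+10\gamma$, and put $L=\lfloor\beta n\rfloor$. At lengths not supplied by Lemma~\ref{lem:reg} the adversary does nothing. At the others it draws $c$ uniformly from $\cD_n$. For $i\le L$ it outputs $x_i$ if $x_i=c_i$. If $x_i\ne c_i$, it outputs $+1$ with probability $(1-\mu_i)/2$ and $-1$ otherwise. After time $L$ it outputs uniform bits. This adversary is memoryless and has $L+1$ states.

The output law is symmetric in $x$ and $c$, so Lemma~\ref{lem:sym} gives error at least $\rho/2-o(1)$ at these lengths.

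Given $x$ and $c$, the flips are independent. Bit $i\le L$ is flipped with probability
\[
\frac{1-x_ic_i}{2}\cdot\frac{1+\mu_ix_i}{2}
=\frac{1-\mu_i^2-(x_i+\mu_i)(c_i-\mu_i)}{4}.
\]
Apply Lemma~\ref{lem:reg} with $w_i=(x_i+\mu_i)/2$ for $i\le L$ and $w_i=0$ otherwise, and then Hoeffding's inequality. Uniformly over all inputs $x$, with probability $1-o(1)$ the number of flips is at most
\[
\frac L4+\frac{5\gamma n}{2}+\frac{n-L}{2}+o(n)<pn .
\]
The adversary is therefore strongly-$p$-limited. \hfill$\blacksquare$

\section{Between the two thresholds}\label{sec:open}
For $\frac14<p<\frac12$ the capped capacity is now known at every $\alpha\ne1-2p$. For the strongly-limited adversary we know exactly where the capacity leaves $1-h(p)$, but we have not determined it for $1-2p\le\alpha\le2-4p$, or even whether it is positive there.

The two attacks suggest where the difficulty lies. Overwriting uses each state twice as efficiently as pushing, but its cost depends on the transmitted word. The biased push has a cost that the code cannot inflate, but it needs the exact time wherever it acts. A code with positive rate in this range would have to make overwriting too risky, and also withstand attacks that mix the two.

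\end{document}
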